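# The least model bias in "Einstein from noise" and a smoothness threshold for the reference image

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $m$ white-noise images of dimension $p$ are aligned to a reference and averaged, the average is correlated with the reference. For a model in which selection replaces alignment, Wang et al. (2021) found this bias to be about $\sqrt{2\gamma/(1+2\gamma)}$ for every reference. They left open how the shape of the reference enters under alignment. We study Gaussian noise under three alignment schemes: cyclic pixel shifts, continuous translations of a periodic image, and all rotations of a spherical image. Let $K$ be the effective number of poses and $\gamma=(m/p)\ln K$. As $m,p\to\infty$, the bias of a mean-zero reference lies asymptotically between $(\pi\ln K)^{-1/2}$ and $1$ times the above formula. Both ends are attained under pixel shifts on grids of even side. We then take the reference to be a fixed square-integrable picture recorded at increasing resolution. The bias from infinitely many images stays away from zero if the picture has two square-integrable derivatives, and tends to zero otherwise. Under a regularity condition on the modulus of smoothness, we determine its order. For every nonconstant black-and-white picture with a rectifiable outline this order is $(\ln p)^{-1/2}$, the least possible.

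**Key words and phrases:** Cross correlation; cryogenic electron microscopy; Gaussian width; image alignment; model bias; modulus of smoothness; white-noise image.

## 1. Introduction

In cryogenic electron microscopy (cryo-EM), a single particle image is too noisy to be interpreted, so many images are brought into a common pose and averaged. The pose is often chosen by maximizing the cross correlation with a reference. This step can imprint the reference on data that contain no signal (Stewart and Grigorieff, 2004), a form of model bias known as "Einstein from noise" (Henderson, 2013).

Wang et al. (2021) measured the bias by the cross correlation between the reference and the normalized average. In their model, the $m$ best-matching images among $n$ independent white-noise images are averaged. When $n,p,m$ are large and $(\ln n)^2/p$ and $m/n$ are small, the bias is close to
$$B(\gamma)=\sqrt{\frac{2\gamma}{1+2\gamma}},\qquad \gamma=\frac mp\ln\frac nm .$$
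This value does not depend on the reference, and it tends to one as $\gamma\to\infty$. They expected the shape of the reference to matter under actual alignment, and posed that case as an open problem.

The closest later work is Balanov, Huleihel and Bendory (2026). For cyclic shifts of a reference with nonvanishing spectrum, they proved that the Fourier phases of the average converge to those of the reference. They also proved that the correlation tends to one, as $m\to\infty$ and then $p\to\infty$, under a spectral bound and the condition that the autocorrelation of the reference is $o(1/\ln p)$ at all nonzero lags. Their experiments show smaller correlations for less flat spectra. Balanov, Bendory and Huleihel (2024) treated assignment to several references, and Balanov, Zabatani and Bendory (2025) treated particle picking. Yin and Ling (2026) found the mean of the aligned average for point clouds under orthogonal transformations.

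These results do not determine the bias for a fixed picture recorded with more and more pixels. The autocorrelation of such a reference at a lag of one pixel tends to one.

The present paper determines how far the formula $B(\gamma)$ extends to alignment. Trying $K$ poses for each of $m$ images corresponds to $n=mK$. In the three schemes considered here, $B(\gamma)$ is an asymptotic upper bound and $B(\gamma)/\sqrt{\pi\ln K}$ is an asymptotic lower bound. Our main finding is that ordinary silhouettes attain the order of the lower bound. More generally, the bias of a fixed picture survives at high resolution if and only if the picture belongs to the Sobolev space $H^2$.

Section 2 describes the model, gives two extreme references, and states the general bounds and the smoothness threshold. Section 3 applies them to pictures with edges and to power-law spectra. Section 4 discusses the scope of the results. All proofs are in the Appendix.

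## 2. Statistical Model and Main Results

### 2.1 Notation, terminology, and model

A picture is a real function on $\mathcal M$, which is either the torus $(\mathbb R/2\pi\mathbb Z)^2$ or the unit sphere, with area normalized to one. Let $\Gamma$ be the translation group in the first case and $SO(3)$ in the second. Its dimension is $q=2$ or $q=3$, and it acts orthogonally on $L^2=L^2(\mathcal M)$.

Let $D_1,\dots,D_q$ be the partial derivatives on the torus, or the infinitesimal rotations about the three axes on the sphere. For $a\in\mathbb R^q$, put $D_a=\sum_i a_iD_i$ and $g_a=\exp D_a$. Every element of $\Gamma$ is $g_a$ for some $a\in[-\pi,\pi]^q$.

The Laplacian $\Lambda=-\sum_i D_i^2$ commutes with $\Gamma$, and its nonzero eigenvalues are at least one. Since the $D_i$ are skew-symmetric,
$$\|g_av-g_{a'}v\|\le\min\{2,\sqrt\lambda\,|a-a'|\}\,\|v\|\quad\text{if }\Lambda v=\lambda v.\tag{1}$$
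Let $P_s$ be the projection onto the eigenspaces with $\lambda\le s^2$, that is, the low-pass filter with cutoff $s$.

An alignment scheme at resolution $b$ consists of an image space, identified isometrically with $\mathbb R^p$, and a group $G$ of poses.

- **(S1) Pixel shifts.** Images are functions on the $d\times d$ grid in the torus, and $G$ consists of the $p=d^2$ cyclic shifts. We set $b=(d-1)/2$. Sampling identifies $P_bL^2$ isometrically with a subspace of $\mathbb R^p$.
- **(S2) Continuous translations.** The image space is $P_bL^2$ on the torus, and $G=\Gamma$.
- **(S3) Rotation and translation on the sphere.** The image space is $P_bL^2$ on the sphere, and $G=\Gamma$. Near any point, these motions comprise two translations and one in-plane rotation.

In each scheme $p$ is of order $b^2$. We call $K=p^{q/2}$ the effective number of poses.

A *reference* is a unit vector $r\in\mathbb R^p$ orthogonal to the constants. For $Z\sim N(0,I_p)$, let $\hat g$ maximize $\langle gr,Z\rangle$ over $G$. The point $\hat gr$ is almost surely unique, because the convex function $z\mapsto\max_g\langle gr,z\rangle$ is differentiable almost everywhere. If $r$ has symmetries, $\hat g$ is drawn uniformly from the coset of maximizers. The aligned image is $Y=\hat g^{-1}Z$.

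For iid copies $Y_1,\dots,Y_m$ of $Y$, define the bias
$$\rho_m(r)=\frac{\langle r,\overline X_m\rangle}{\|\overline X_m\|},\qquad \overline X_m=\frac1m\sum_{i=1}^m\frac{Y_i}{\|Y_i\|}.$$
Write $\mu=\mathrm EY$ and $w(v)=\mathrm E\max_{g\in G}\langle gv,Z\rangle$, so that $w(r)=\langle\mu,r\rangle$. The direction of $Y$ is independent of its length. Hence, for fixed $p$, $\rho_m(r)$ converges almost surely to the *limiting bias*
$$\rho_\infty(r)=w(r)/\|\mu\|.$$

Throughout, $\kappa=\sqrt{2/\pi}$. Positive constants $c,C$ may change from line to line. They may depend on the fixed picture $f$ of Section 2.4, but not on $b$ or $m$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Two extreme references

Consider (S1) with $d$ even, using the pixels as orthonormal coordinates. Let $r^+$ be the normalization of $1_{\{0\}}-1/p$, a single bright pixel.

Let $\chi(x)=(-1)^{x_1+x_2}/\sqrt p$ be the finest chessboard, and let $r^-$ be the normalization of
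$$\chi+\frac1{\ln p}\,v_0,\qquad v_0=1_{\{0\}}-\frac2p\,1_{\{x_1+x_2\text{ even}\}}.\tag{2}$$
Thus $r^-$ is a chessboard with one marked pixel, and the mark carries a vanishing share of the energy. The chessboard can decide only the parity of the shift, so the mark decides among the remaining $p/2$ shifts. As a result, the mark dominates the average.

### 2.3 Bounds valid for every reference

**Theorem 1.** *In any of (S1)–(S3), let $p\to\infty$ and $m=m_p\to\infty$. Let $r=r_p$ be arbitrary references, and put $\gamma=(m/p)\ln K$.*

*(i) We have $\kappa\le w(r)\le\|\mu\|\le\sqrt{2\ln K}+C$, and*
$$\rho_m(r)=\frac{w(r)}{\sqrt{\|\mu\|^2+p/m}}\,(1+o_P(1)).\tag{3}$$

*(ii) Consequently,*
$$(1+o_P(1))\,\frac{B(\gamma)}{\sqrt{\pi\ln K}}\ \le\ \rho_m(r)\ \le\ (1+o_P(1))\,B(\gamma).\tag{4}$$

*(iii) Under (S1) with $d$ even, $r^-$ attains the lower bound in (4) and $r^+$ attains the upper bound, for every such sequence $m$.*

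**Remark 1.** The upper bound on $\|\mu\|$ is a standard maximal inequality. The bound $w(r)\ge\kappa$ also follows from Linhart's (1977) theorem that a segment has the least mean width among convex bodies of given circumradius. Balanov, Bendory and Huleihel (2024) obtained a related bound by comparing two poses. Part (iii) shows that the two inequalities can be nearly tight for the same reference. The results below need a version of $w(r)\ge\kappa$ that holds separately at each spatial scale, which is Lemma A2.

### 2.4 Asymptotic results for a fixed picture

Fix $f\in L^2$ with mean zero and norm one. For large $b$, its recording at resolution $b$ is the reference
$$r_b=P_bf/\|P_bf\|.$$
Recall that $f\in H^2$ means $\|\Lambda f\|<\infty$.

**Theorem 2.** *The following holds in each of (S1)–(S3).*

*(i) If $f\in H^2$, then $\liminf_{b\to\infty}\rho_\infty(r_b)>0$.*

*(ii) If $f\notin H^2$, then $\rho_\infty(r_b)\to0$. Moreover, $\rho_m(r_b)\to0$ in probability for every sequence $m=m_b\to\infty$, however fast it grows.*

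To describe the rate, define for $s\ge1$
$$\psi_s=\min\{1,\Lambda/s^2\},\qquad \omega(s)=\|\psi_sf\|,\qquad N(s)=s^2\omega(s).$$
The function $\omega$ is a spectral form of the second-order modulus of smoothness at step $1/s$. It is continuous, positive and nonincreasing, with limit zero.

The function $N(s)=\|\min\{\Lambda,s^2\}f\|$ measures the second derivatives visible at resolution $s$. It is continuous and nondecreasing, with limit $\|\Lambda f\|\le\infty$. Also $\omega(1)=N(1)=1$.

We call $f$ *regular* if, for some $L\ge2$,
$$\omega(Ls)\le\omega(s)/2\quad\text{for all }s\ge1.\tag{5}$$

**Theorem 3.** *The following holds in each of (S1)–(S3) for all large $b$.*

*(i) For every $f$, $\rho_\infty(r_b)\ge c\,\{1+\ln N(b)\}^{-1/2}$.*

*(ii) If $f$ is regular, then $w(r_b)\asymp1$ and $\|\mu\|^2\asymp1+\ln N(b)$, so the order in (i) is exact. If also $m\to\infty$, then with probability tending to one,*
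$$\rho_m(r_b)\asymp\Big\{1+\ln N(b)+\frac pm\Big\}^{-1/2}.$$

**Remark 2.** The proofs show why two derivatives matter. Alignment gives the noise a mean of at least $\kappa$ along the normalized second difference of the reference, at every step size. If $f\in H^2$, these directions all approach that of $\Lambda f$ as the step shrinks. If $f\notin H^2$, infinitely many of them are nearly orthogonal, and each adds energy to $\mu$.

## 3. Pictures with Edges and Power-Law Spectra

Let $T(s)=\|f-P_sf\|$ for $s\ge0$. A *silhouette* is the centered and normalized indicator of a set $\Omega\subset\mathcal M$ whose area is strictly between zero and one and whose boundary lies in finitely many rectifiable curves. Printed digits, a chessboard with a fixed number of squares, and a disc are examples.

**Theorem 4.** *Consider any of (S1)–(S3). In (i) and (ii), suppose that $T(s)\asymp s^{-\beta}$ for $s\ge1$, where $\beta>0$.*

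*(i) The picture $f$ is regular, and $\|\mu\|^2$ and $\rho_\infty(r_b)$ have the orders in Table 1 as $b\to\infty$.*

*(ii) If $\beta<2$, there is $R_0$ such that $\|P_R\mu\|^2\asymp\ln R$, uniformly over $R_0\le R\le b$.*

*(iii) Every silhouette satisfies $T(s)\asymp s^{-1/2}$. Hence its limiting bias is of order $(\ln p)^{-1/2}$.*

**Table 1.** Orders of magnitude. The second column gives the corresponding exponent for a picture on the torus with $|\hat f(k)|^2\asymp|k|^{-\alpha}$.

| $\beta$ | $\alpha=2\beta+2$ | $\lVert\mu\rVert^2$ | $\rho_\infty(r_b)$ |
|---|---|---|---|
| $0<\beta<2$ | $2<\alpha<6$ | $\ln p$ | $(\ln p)^{-1/2}$ |
| $\beta=2$ | $\alpha=6$ | $\ln\ln p$ | $(\ln\ln p)^{-1/2}$ |
| $\beta>2$ | $\alpha>6$ | $1$ | $1$ |

For all pictures in the first row, Theorem 3 gives $\rho_m(r_b)\asymp(\ln p+p/m)^{-1/2}$ with probability tending to one. This is the order of the lower bound in (4), for every growth rate of $m$. That order therefore cannot be improved in any of the three schemes.

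Part (ii) describes the limiting average itself. The energy of such a picture decays geometrically from one octave of frequencies to the next. The energy of the average instead grows in proportion to the number of octaves retained, whatever the value of $\beta\in(0,2)$. Alignment thus greatly amplifies the fine detail of the reference, and this drives the correlation to zero.

## 4. Concluding Remarks

The selection formula of Wang et al. (2021) remains an upper bound under the three alignment schemes. For silhouettes it overstates the bias by a factor of order $\sqrt{\ln p}$, which is the largest possible order. Among regular pictures, the order of the bias is determined by $N(b)$ alone. In particular, under (S3) a rotationally symmetric disc and an asymmetric silhouette have biases of the same order.

A vanishing correlation should not be read as an absence of model bias. The Fourier phases still agree with those of the reference in the setting of Balanov, Huleihel and Bendory (2026). The decay is also slow. Under (S1), Lemmas A1 and A2 give $\rho_\infty(r)\ge(\pi\ln p)^{-1/2}$ for every $p$, which exceeds $0.18$ for $120\times120$ images.

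Our results concern one round of alignment of white Gaussian noise, and we have not identified the constants in Table 1. Rotation and translation are combined only on the sphere. The motion group of the plane has no faithful finite-dimensional orthogonal representation, so combining them on a planar grid requires interpolation. That case is not covered here.

## A. Appendix

Section A.1 proves four auxiliary lemmas. Theorem 1 is proved in Section A.2, and Theorems 2–4 in Section A.3.

We use two standard facts (Boucheron, Lugosi and Massart, 2013, Section 2.5, Theorems 3.20 and 5.5, and Corollary 13.2).

**(G1)** Let $\varphi$ be the maximum of $\langle x,Z\rangle$ over a compact subset of the unit ball. Then $\operatorname{Var}\varphi\le1$ and $\mathrm Ee^{t(\varphi-\mathrm E\varphi)}\le e^{t^2/2}$. For $n$ such variables, $\mathrm E\max_i\varphi_i\le\max_i\mathrm E\varphi_i+\sqrt{2\ln n}$.

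**(G2)** Suppose $\|x(a)-x(a')\|\le C_0|a-a'|^\tau$ on $[0,1]^q$, where $0<\tau\le1$. Dudley's entropy bound gives $\mathrm E\max_a\langle x(a),Z\rangle\le C(q,\tau)\,C_0$.

### A.1. Auxiliary lemmas

**Lemma A1.** *For every reference, $\|\mu\|\le\sqrt{2\ln K}+C$, where $C$ can be omitted under (S1). Moreover, $\|\operatorname{Cov}Y\|_{\rm op}\le C\ln p$, and $\|P_s\mu\|\le C\sqrt{\ln(es)}$ for $1\le s\le b$.*

*Proof.* Let $v\in P_sL^2$ be a unit vector. Cover $[-\pi,\pi]^q$ by at most $(8s)^q$ cubes of side $1/s$. By (1) and (G2), the maximum of $\langle g_av,Z\rangle$ over each cube has mean at most $C$. Since $G\subset\Gamma$, (G1) gives
$$w(v)\le C+\sqrt{2q\ln(8s)}.$$
Taking $s=b$ yields $w(v)\le\sqrt{2\ln K}+C$ for all unit $v\in\mathbb R^p$ under (S2) and (S3). Under (S1), (G1) gives $w(v)\le\sqrt{2\ln p}$ directly.

For every unit $v$,
$$-\max_g\langle -gv,Z\rangle\le\langle v,Y\rangle\le\max_g\langle gv,Z\rangle.$$
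Hence $\langle v,\mu\rangle\le w(v)$, and $\mathrm E\langle v,Y\rangle^2\le2\{w(v)^2+1\}$ by (G1). Maximizing over $v$ proves the three claims. □

**Lemma A2.** *Let $\nu$ be a probability measure on $G$ such that $A=I-\int g\,\nu(dg)$ is symmetric and commutes with $G$. Then, for every reference $r$,*
$$\langle\mu,Ar\rangle\ge\kappa\|Ar\|.$$
*In particular, $w(r)\ge\kappa$.*

*Proof.* The matrix $A$ is positive semidefinite, since an average of orthogonal matrices has norm at most one. By the definition of alignment, $\langle Y,r-gr\rangle\ge0$ for all $g$, so $\langle Y,Ar\rangle\ge0$. If $\nu$ is Haar measure, then $Ar=r$. This shows that $\langle Y,r\rangle\ge0$ and reduces the last claim to the first.

We replace $A$ by a multiple of $A+\varepsilon I$ and let $\varepsilon\downarrow0$ at the end. Thus we may assume that $A$ is positive definite and commutes with $G$, that $\|Ar\|=1$, and that $\langle Y,Ar\rangle\ge0$.

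Let $U$ be the set of $z$ for which $\langle x,z\rangle$ has a unique maximizer $x(z)$ on the orbit $Gr$. It is a Borel set of full measure. Put $\xi(z)=\langle z,Ax(z)\rangle$. Then $\xi\ge0$ on $U$, and $\xi(Z)=\langle Y,Ar\rangle$. For $t>0$, define
$$\Psi(z)=z+tAx(z),\qquad z\in U.$$

The form $\langle x,Ax\rangle$ is constant on the orbit. By the Cauchy–Schwarz inequality, $\langle x',Ax\rangle\le\langle x,Ax\rangle$ for all $x,x'\in Gr$. Therefore $\Psi(z)\in U$ and $x(\Psi(z))=x(z)$. Since $\|Ax(z)\|=1$,
$$\xi(\Psi(z))=\xi(z)+t,\qquad\|\Psi(z)\|^2=\|z\|^2+2t\xi(z)+t^2.\tag{A.1}$$

Next we show that $\Psi$ expands volume. Let $\Delta=x(z)-x(z')$. Optimality gives $\langle\Delta,z-z'\rangle\ge0$. In the Euclidean norm $|y|_*^2=\langle y,A^{-1}y\rangle$,
$$|\Psi(z)-\Psi(z')|_*^2=|z-z'|_*^2+2t\langle\Delta,z-z'\rangle+t^2\langle\Delta,A\Delta\rangle\ge|z-z'|_*^2.$$
So $\Psi$ is injective, and its inverse is 1-Lipschitz for a Euclidean norm. Such a map does not increase Lebesgue measure. It follows that $\int_Uh\circ\Psi\le\int_Uh$ for every Borel function $h\ge0$.

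Let $F\ge0$ be bounded on $[0,\infty)$ with a bounded continuous derivative. Take $h$ to be $F(\xi)$ times the standard normal density, and write $\xi=\xi(Z)$. By (A.1),
$$\mathrm E\big[F(\xi+t)e^{-t\xi-t^2/2}\big]\le\mathrm EF(\xi).$$
Subtract the right side, divide by $t$, and let $t\downarrow0$. Dominated convergence gives
$$\mathrm E[F'(\xi)-\xi F(\xi)]\le0.$$

We use a test function from Stein's method for the half-normal law,
$$F(y)=1-\kappa\,e^{y^2/2}\int_y^\infty e^{-u^2/2}\,du.$$
On $[0,\infty)$, Mills' ratio starts at $1/\kappa$, is positive, and has derivative in $[-1,0]$. Thus $0\le F\le1$ and $0\le F'\le\kappa$. Direct calculation gives $F'(y)-yF(y)=\kappa-y$. Hence $\mathrm E\xi\ge\kappa$. □

For the next two lemmas, let $r=r_b$. We choose scales by a device from approximation theory due to Oskolkov (1977). Put $s_0=1$ and
$$s_{j+1}=\min\{s:\ N(s)\ge2N(s_j),\ \omega(s)\le\omega(s_j)/2\}.$$
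If the set is empty, put $s_{j+1}=\infty$ and stop. Since $s^2=N(s)/\omega(s)$, we have $s_{j+1}\ge2s_j$. Let $J(R)=\max\{j:s_j\le R\}$. Note also that $T(s)\le\omega(s)$.

**Lemma A3.** *For $1\le R\le b$ and $J=J(R)$, there is $v\in P_bL^2$ with*
$$\langle\mu,v\rangle\ge\frac{\kappa J}8,\qquad\|v\|^2\le11J,\qquad\|v-P_sv\|\le\frac{\omega(s)}{\omega(R)}\quad(s\ge1).$$
*In particular, $\|\mu\|^2\ge cJ(b)$.*

*Proof.* Under (S2) and (S3), let $\Lambda'=\Lambda$. Under (S1), let $t_1,t_2$ be the one-pixel shifts, let $\delta=2\pi/d$, and put
$$\Lambda'=\delta^{-2}\sum_{i=1}^2(2I-t_i-t_i^{-1}).$$
At a frequency $k$ with $|k|\le b$, its eigenvalue $(d/\pi)^2\sum_i\sin^2(\pi k_i/d)$ lies between $(4/\pi^2)|k|^2$ and $|k|^2$.

In each scheme, $\exp(-\Lambda'/s^2)$ is an average of elements of $G$, taken under the law of a Brownian motion or a continuous-time random walk on $G$. It is symmetric and commutes with $G$. So Lemma A2 applies to $A_s=I-\exp(-\Lambda'/s^2)$.

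On $P_bL^2$, the operators $A_s$ and $\psi_s$ are all diagonal in one orthonormal basis. Since $(1-e^{-1})4/\pi^2>1/4$, their diagonal entries satisfy
$$\psi_s/4\le A_s\le\psi_s.\tag{A.2}$$
Define
$$v=\sum_{0\le j<J}\frac{A_{s_j}P_bf}{\omega(s_j)}.$$

For $j<J$ we have $T(b)\le\omega(s_J)\le\omega(s_j)/2$. Therefore
$$\|A_{s_j}P_bf\|\ge\tfrac14\{\omega(s_j)-T(b)\}\ge\tfrac18\omega(s_j).$$
Applying Lemma A2 to each term of $v$ gives the first claim.

Let $u_j=\psi_{s_j}f/\omega(s_j)$, a unit vector. By (A.2), $\|v\|\le\|\sum_{j<J}u_j\|$. For $i\le l\le j$,
$$\|P_{s_l}u_j\|\le\frac{N(s_l)}{N(s_j)}\le2^{l-j},\qquad\|u_i-P_{s_l}u_i\|\le\frac{\omega(s_l)}{\omega(s_i)}\le2^{i-l}.$$
Thus $\langle u_i,u_j\rangle\le2^{l-j}+2^{i-l}$. Taking $l=\lfloor(i+j)/2\rfloor$, we obtain
$$\|v\|^2\le J\Big\{1+2\sum_{n\ge1}\big(2^{-\lfloor n/2\rfloor}+2^{-\lceil n/2\rceil}\big)\Big\}=11J.$$

Finally,
$$\|v-P_sv\|\le T(s)\sum_{j<J}\frac1{\omega(s_j)}\le\frac{\omega(s)}{\omega(s_J)}\le\frac{\omega(s)}{\omega(R)}.$$
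The bound on $\|\mu\|$ follows from the first two claims and the Cauchy–Schwarz inequality. □

**Lemma A4.** *For every $f$ and all large $b$, $\|\mu\|^2\le C\{1+\ln N(b)\}$.*

*Proof.* Write $N=N(b)$. For large $b$ we have $\|P_bf\|\ge1/2$, and so $\|\Lambda'r\|\le\|\Lambda r\|\le2N$.

The stabilizers of $P_bf$ in $\Gamma$ are closed subgroups that decrease with $b$. Their dimensions, and then their numbers of components, eventually stop decreasing. So they equal a fixed group $S$ for all $b\ge b_0$. Its Lie algebra is $\mathfrak s=\{a:D_aP_{b_0}f=0\}$. Put $q'=q-\dim\mathfrak s\ge1$. For $b\ge b_0$,
$$\|D_ar\|\ge\|D_aP_{b_0}f\|\ge c|a|\qquad(a\perp\mathfrak s).\tag{A.3}$$

We shall construct a number $\delta>0$, orthonormal vectors $\zeta_1,\dots,\zeta_{q'}$, and a random vector $V$ with three properties:

(a) $V$ has density at most $C\delta^{-q'}$ with respect to $N(0,I_p)$.

(b) $\mathrm E\langle\mu,V\rangle\ge\|\mu\|^2-1$.

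(c) $\mathrm E|\langle\zeta_i,V\rangle|\le C\eta$ for each $i$, where $\eta=\delta N\|\mu\|$.

Assume this for now. Let $\Phi(y)=\langle\mu,y\rangle-\sum_i|\langle\zeta_i,y\rangle|/\eta$. Shifting the Gaussian mean gives
$$\mathrm Ee^{\Phi(Z)}=e^{\|\mu\|^2/2}\prod_{i=1}^{q'}\mathrm Ee^{-|\langle\zeta_i,Z+\mu\rangle|/\eta}\le e^{\|\mu\|^2/2}\,\eta^{q'},$$
because a normal density with unit variance is below $1/2$. By (a)–(c) and Jensen's inequality,
$$\|\mu\|^2-C\le\mathrm E\Phi(V)\le\ln\mathrm Ee^{\Phi(V)}\le C+\tfrac12\|\mu\|^2+q'\ln(N\|\mu\|).$$
The powers of $\delta$ have cancelled. Since $q'\ln x\le x^2/4+C$, the lemma follows.

*Construction under (S2) and (S3).* By (A.3), there are $a_1,\dots,a_{q'}\in\mathbb R^q$ with $|a_i|\le C$ such that the vectors $\zeta_i=D_{a_i}r$ are orthonormal.

Let $W_\delta=\{g_a\sigma:|a|\le\delta,\ \sigma\in S\}$. The map $a\mapsto g_aS$ into the $q'$-dimensional manifold $\Gamma/S$ is a submersion at zero. Hence $W_\delta$ has Haar measure at least $c\delta^{q'}$ for small $\delta$.

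Let $h$ be uniform on $W_\delta$ and independent of $Y$, and put $V=hY$. If $h$ were uniform on all of $G$, then $hY=h\hat g^{-1}Z$ would be standard normal. Conditioning on $h\in W_\delta$ proves (a).

By the rule for breaking ties, the law of $Y$ is invariant under $S$. So, given $h=g_a\sigma$, the vector $V$ has the law of $g_aY$ with $|a|\le\delta$. For fixed $b$, it follows that (b) holds when $\delta$ is small enough.

The function $a\mapsto\langle g_ar,Y\rangle$ has a maximum at zero, so $\langle D_ar,Y\rangle=0$ for all $a$. Consider the bilinear form
$$Q(a,a')=-\langle D_aD_{a'}r,Y\rangle.$$
It is symmetric, because a commutator of generators is again of the form $D_a$. It is positive semidefinite by the second-order condition for a maximum, and its trace is $\langle\Lambda r,Y\rangle$. Hence $|Q(a,a')|\le|a|\,|a'|\,\langle\Lambda r,Y\rangle$.

For fixed $b$ and $|a|\le\delta$, Taylor expansion gives
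$$\langle\zeta_i,g_aY\rangle=\langle g_{-a}D_{a_i}r,Y\rangle=Q(a,a_i)+O(\delta^2\|Y\|).$$
Thus $\mathrm E|\langle\zeta_i,V\rangle|\le C\delta\langle\Lambda r,\mu\rangle+O(\delta^2)$, where only the $O(\delta^2)$ term has a constant depending on $b$. We have $\langle\Lambda r,\mu\rangle\le2N\|\mu\|$ and $N\|\mu\|\ge\kappa$. So (c) holds when $\delta=\delta(b)$ is small enough.

*Construction under (S1).* Take $V=Y$ and $\delta=2\pi/d$. Then (b) is immediate.

The orbit $Gr$ has at most $d^{q'}$ points. This is clear if $q'=2$. If $q'=1$, all frequencies of $r$ are multiples of one integer vector $k_0$, and a shift by $x$ pixels acts only through $k_0\cdot x$ modulo $d$. The conditioning argument above, with $W_\delta$ replaced by the stabilizer of $r$ in $G$, now gives (a).

Let $\widetilde D_a=\sum_ia_i(t_i-t_i^{-1})/(2\delta)$ be the central-difference approximation of $D_a$. It converges to $D_a$ on $P_{b_0}L^2$, so (A.3) holds for $\widetilde D_a$ when $d$ is large. Choose orthonormal vectors $\zeta_i$ of the form $\widetilde D_ar$ with $|a|\le C$.

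Both $\langle r-t_ir,Y\rangle$ and $\langle r-t_i^{-1}r,Y\rangle$ are nonnegative, so their difference is at most their sum in absolute value. Therefore
$$|\langle\widetilde D_ar,Y\rangle|\le\delta|a|\,\langle\Lambda'r,Y\rangle.$$
Taking expectations proves (c). □

### A.2. Proof of Theorem 1

The inequalities in (i) follow from Lemmas A1 and A2 and from $w(r)=\langle\mu,r\rangle$.

To prove (3), let $c_p=\mathrm E\|Z\|$, so that $p-1\le c_p^2\le p$ by (G1). Put $V_i=c_pY_i/\|Y_i\|$. This is the conditional expectation of $Y_i$ given its direction. Hence $\mathrm EV_i=\mu$, and $\Sigma=\operatorname{Cov}V_i$ is dominated by $\operatorname{Cov}Y$. By (G1) and Lemma A1,
$$\langle r,\Sigma r\rangle\le1,\qquad\|\Sigma\|_{\rm op}\le C\ln p,\qquad\operatorname{tr}\Sigma\le p.$$
Since $w(r)\ge\kappa$, the average $\overline V=c_p\overline X_m$ satisfies $\langle r,\overline V\rangle=w(r)(1+o_P(1))$.

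With $\varepsilon_i=V_i-\mu$,
$$\|\overline V\|^2=\|\mu\|^2+\frac1{m^2}\sum_i\|\varepsilon_i\|^2+\frac2m\sum_i\langle\mu,\varepsilon_i\rangle+\frac1{m^2}\sum_{i\ne j}\langle\varepsilon_i,\varepsilon_j\rangle.$$
The second term is $(p/m)(1+o(1))$, because $\big|\|\varepsilon_i\|-c_p\big|\le\|\mu\|=O(\sqrt{\ln p})$.

The last two terms have mean zero. Their variances are at most $4\|\mu\|^2\|\Sigma\|_{\rm op}/m$ and $2p\|\Sigma\|_{\rm op}/m^2$. Both bounds are at most
$$\frac{2\|\Sigma\|_{\rm op}}p\Big(\|\mu\|^2+\frac pm\Big)^2.$$
Hence $\|\overline V\|^2=(\|\mu\|^2+p/m)(1+o_P(1))$, which proves (3).

For (ii), note that $B(\gamma)^2=2\ln K/(2\ln K+p/m)$. The lower bound follows by inserting $w(r)^2\ge2/\pi$ and $\|\mu\|^2\le(2+o(1))\ln K$ into (3). For the upper bound, use $w(r)\le\|\mu\|$ and the fact that $x/(x+p/m)$ increases in $x$.

For (iii), let $M_n\sim\sqrt{2\ln n}$ be the expected maximum of $n$ independent standard normal variables. We have $w(r^+)=M_p/\sqrt{1-1/p}$. So $w(r^+)\sim\|\mu\|\sim\sqrt{2\ln p}$, and (3) gives the upper value in (4).

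For $r^-$, put $\varepsilon=1/\ln p$ and $r'=\chi+\varepsilon v_0$. Then $\|r'\|\to1$, and $r'$ produces the same alignment as $r^-$. The score of the shift by $x$ is
$$(-1)^{x_1+x_2}\langle\chi,Z\rangle+\varepsilon(Z_x-\overline Z_x),$$
where $\overline Z_x$ is the mean of $Z$ over the parity class of $x$. The variables $Z_x-\overline Z_x$ are jointly independent of $\langle\chi,Z\rangle$.

One admissible rule chooses the parity by the sign of $\langle\chi,Z\rangle$ and then takes the best shift of that parity. Comparing with this rule, and using $\langle\mu,\chi\rangle\le w(\chi)=\kappa$ and $\|v_0\|\le1$, we get
$$\kappa+\varepsilon M_{p/2}\le w(r')=\langle\mu,\chi\rangle+\varepsilon\langle\mu,v_0\rangle\le\kappa+\varepsilon\|\mu\|.$$
Together with Lemma A1, this gives $\|\mu\|\sim\sqrt{2\ln p}$ and $w(r^-)\to\kappa$. Now (3) gives the lower value in (4). □

### A.3. Proofs of Theorems 2–4

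*Proof of Theorem 2.* If $f\in H^2$, then $N$ is bounded. Lemmas A2 and A4 give $\rho_\infty(r_b)\ge\kappa/C$ for large $b$.

If $f\notin H^2$, then $N(s)\to\infty$ and $\omega(s)\to0$, so every $s_j$ is finite. Hence $J(b)\to\infty$, and $\|\mu\|\to\infty$ by Lemma A3. For fixed $s\ge1$ and large $b$, Lemma A1 gives
$$\rho_\infty(r_b)\le\frac{\|P_s\mu\|}{\|\mu\|}+\|r_b-P_sr_b\|\le\frac{C\sqrt{\ln(es)}}{\|\mu\|}+2T(s).$$
Letting $b\to\infty$ and then $s\to\infty$ shows that $\rho_\infty(r_b)\to0$. Finally, $|\rho_m(r_b)|\le\rho_\infty(r_b)(1+o_P(1))$ by (3). □

*Proof of Theorem 3.* Part (i) follows from Lemmas A2 and A4.

Assume (5), and let $s<s_{j+1}$. Then either $N(s)<2N(s_j)$ or $\omega(s)>\omega(s_j)/2$. The latter implies $s<Ls_j$. Since $N(Ls_j)\le L^2N(s_j)$, both cases give
$$N(s)\le L^2N(s_j).$$
By continuity this also holds at $s=s_{j+1}$ when that point is finite. Induction yields
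$$\ln N(R)\le2\{J(R)+1\}\ln L\qquad(R\ge1).\tag{A.4}$$
Combining (A.4) with Lemmas A3 and A4 and with $\|\mu\|\ge\kappa$, we obtain $\|\mu\|^2\asymp1+\ln N(b)$.

Iterating (5) gives $\omega(s)\le2s^{-2\tau}$, where $\tau=\ln2/(2\ln L)$. If $|a-a'|=1/s\le1$, then (1) gives
$$\|g_af-g_{a'}f\|^2\le4\langle f,\psi_sf\rangle\le4\omega(s)\le8|a-a'|^{2\tau}.$$
So $a\mapsto g_ar_b$ is $\tau$-Hölder, uniformly in large $b$. By (G2), $w(r_b)\le C$, while $w(r_b)\ge\kappa$ by Lemma A2. The statement about $\rho_m$ now follows from (3). □

*Proof of Theorem 4.* For $x\ge0$ and $k>0$,
$$\min\{1,x\}^k=\int_0^11_{\{x>y\}}\,ky^{k-1}\,dy.$$
Apply this with $x=\sqrt\lambda/s$ and $k=4,2$, and sum over the eigenspaces. We obtain
$$N(s)^2=\int_0^s4u^3T(u)^2\,du,\qquad\langle f,\psi_sf\rangle=\int_0^12y\,T(sy)^2\,dy.\tag{A.5}$$

(i) By (A.5), $N(s)^2$ is of order $s^{4-2\beta}$, $\ln(es)$, or $1$, according as $\beta<2$, $\beta=2$, or $\beta>2$. In each case $\omega(Ls)/\omega(s)\to0$ as $L\to\infty$, uniformly in $s\ge1$. So $f$ is regular. Since $p\asymp b^2$, Theorem 3 gives Table 1.

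(ii) The upper bound is in Lemma A1. For the lower bound, take $v$ from Lemma A3 and put $R_l=\min\{L^lR,b\}$. By Lemma A3 and (5), $\|(P_{R_{l+1}}-P_{R_l})v\|\le2^{-l}$. Lemma A1 then gives
$$\langle\mu,v-P_Rv\rangle\le\sum_{l\ge0}2^{-l}\|P_{R_{l+1}}\mu\|\le C\sqrt{\ln(eR)}.$$
Consequently,
$$\sqrt{11J(R)}\,\|P_R\mu\|\ge\langle\mu,P_Rv\rangle\ge\frac{\kappa J(R)}8-C\sqrt{\ln(eR)}.$$
Since $\beta<2$, (A.4) implies $J(R)\ge c\ln R$ for large $R$. Hence $\|P_R\mu\|\ge c\sqrt{\ln R}-C$, which proves (ii).

(iii) For a silhouette, $\|f-gf\|^2$ is a fixed multiple of the area of $\Omega\,\triangle\,g\Omega$. The motion $g_a$ moves each point along a path of length at most $|a|$. So $\Omega\,\triangle\,g_a\Omega$ lies within distance $|a|$ of the boundary of $\Omega$, and rectifiability gives
$$\|f-g_af\|^2\le C|a|.$$

For $s\ge1$, write $e^{-\Lambda/s^2}=\mathrm Eg_a$, where $g_a$ is Brownian motion on $\Gamma$ at time $s^{-2}$. With $a$ chosen of minimal length, $\mathrm E|a|\le C/s$. Then
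$$(1-e^{-1})T(s)^2\le\langle f,(I-e^{-\Lambda/s^2})f\rangle=\tfrac12\mathrm E\|f-g_af\|^2\le C/s.$$
Since $T\le1$, it follows that $T(u)^2\le C_1/u$ for all $u>0$.

For the reverse bound, fix $a$ with $g_af\ne f$ and let $n=\lceil s\rceil$. The triangle inequality for symmetric differences, followed by (1), gives
$$\frac{\|f-g_af\|^2}n\le\|f-g_{a/n}f\|^2\le C\langle f,\psi_sf\rangle.$$
Thus $\langle f,\psi_sf\rangle\ge c_1/s$ for $s\ge1$. Splitting the second integral in (A.5) at $\theta\in(0,1)$ yields
$$\frac{c_1}s\le\frac{2C_1\theta}s+T(\theta s)^2.$$
Choose $\theta\le c_1/(4C_1)$. Then $T(\theta s)^2\ge c_1/(2s)$ for all $s\ge1$, and so $T(u)^2\ge c/u$ for $u\ge1$. Hence $T(s)\asymp s^{-1/2}$, and part (i) applies with $\beta=1/2$. □
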